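# Sharp Lower Bounds for the Gauss-Newton Decomposition in Mixed-Integer Optimal Control with Commuting Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Gauss-Newton (GN) decomposition of Bürger et al. rounds the relaxed solution of a Mixed-Integer Optimal Control Problem (MIOCP) by solving one Mixed-Integer Quadratic Program (MIQP). Its objective error has been suggested to decrease quadratically with the grid size $h$. We show that this is false in general. Consider smooth, globally Lipschitz, control-affine systems with commuting inputs and no path or combinatorial constraints, whose linearized residual determines the input after $r\ge2$ differentiations, uniformly in the grid. For this class the error is $O(h^{2/r})$, and the exponent cannot be improved. For zero residuals, where the GN Hessian is exact, the sharp exponent is $4/r$ if $r\ge3$. The lower bounds hold on convex problems with linear dynamics, two binary inputs, and a constant relaxed solution $(\alpha,1/2)$, on which the Combinatorial Integral Approximation (CIA) has error $O(h^2)$. For the problems behind the first bound and every irrational $\alpha$, the exact order is $2\mu/(r(\mu-1)+1)$, where $\mu$ is the irrationality exponent of $\alpha$.

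*Key words:* Mixed-integer optimal control; Gauss-Newton approximation; lower bounds; Diophantine approximation

## 1 Introduction

### 1.1 Background and motivation

Decomposition algorithms for MIOCPs compute a relaxed control $y^*$ and round it to a binary control $y^{**}$. The CIA approach minimizes the accumulated difference between the two controls (Sager et al., 2011). Without combinatorial constraints, its objective error is $O(h)$ (Sager et al., 2012).

Bürger et al. (2023) instead minimize a GN model of the objective. With $y^\circ$ an optimal binary control, their Theorem 2 gives the local estimate

$$J_{\rm NLP}(y^{**})-J_{\rm NLP}(y^\circ)\le C_1\big(\|y^*-y^{**}\|^2+\|y^*-y^\circ\|^2\big).\tag{1}$$

In their Section 6.2, they suggest that a suitable norm could turn (1) into quadratic convergence in $h$. In Section 6.3, they suggest that the exact Hessian could give higher consistency. This work examines how much of this is attainable under grid refinement.

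### 1.2 Relevant literature

Ghezzi et al. (2024) embed the MIQP step in an iterative method that terminates at a global solution of convex problems. Nurkanović (2026) extends (1) to MIQPs with a fixed or relaxed horizon tail, assuming that the rounded and optimal controls are close to $y^*$. These results concern a fixed grid. We know of no earlier lower bound for the GN decomposition under grid refinement.

Our construction uses ideas from sigma-delta quantization, whose first-order scheme is sum-up rounding. For a constant input, the error of this scheme has a discrete spectrum (Gray, 1989). Number-theoretic methods are established tools for such inputs (Güntürk et al., 2001; Güntürk and Thao, 2004). Stable one-bit schemes of every order are due to Daubechies and DeVore (2003), and we use the construction of Güntürk (2003). The effect that we exploit resembles peaking in high-gain feedback (Sussmann and Kokotović, 1991), where fast regulation of an output makes its derivatives large.

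### 1.3 Contribution

We consider problems with commuting inputs and no path or combinatorial constraints, and classify them by an index $r$ that corresponds to the relative degree of the least squares residual.

- The GN error is $O(h^{2/r})$. For zero residuals and $r\ge2$, it is $O(h^{4/r})$ (Theorem 1).
- Explicit convex problems attain these bounds up to a constant factor, for $r\ge2$ and $r\ge3$, respectively. The lower bounds hold for all MIQP solutions within a fixed relative optimality gap (Theorem 2).
- For fixed problems of this family with irrational relaxed control, we determine the exact order, for $r\ge2$ and $r\ge4$, respectively (Theorem 3).

In particular, the GN decomposition can have an arbitrarily small positive order on a problem where CIA has order at least two, even if the Hessian is exact.

### 1.4 Outline

Section 2 defines the problem class and the algorithm. Section 3 proves the upper bounds. Section 4 introduces the examples, and Section 5 analyzes their MIQPs. Section 6 derives the lower bounds and exact orders. Section 7 concludes.

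## 2 Mixed-integer optimal control problems

### 2.1 Problem formulation

Let $h=1/N$ and $t_n=nh$. Controls are constant on each $[t_n,t_{n+1})$. They are called *relaxed* if they take values in $[0,1]^m$ and *binary* if they take values in $\{0,1\}^m$. The state is the exact solution of

$$\dot x=f(x)+G(x)y,\qquad x(0)=x_0,\qquad t\in[0,1].$$

We assume that $f$ and the columns $g_1,\dots,g_m$ of $G$ are smooth and globally Lipschitz, and that $[g_i,g_j]=0$. The last condition is automatic if $G$ is constant or $m=1$. For smooth $F_1$ and $F_2$, the objective is

$$J_{\rm NLP}(y)=h\sum_{n=1}^N\Big(\tfrac12|F_1(x(t_n))|^2+F_2(x(t_n))\Big).$$

We denote a binary minimizer by $y^\circ$.

### 2.2 Notation

We write $(Iv)(t)=\int_0^tv$, use $\|\cdot\|_k$ for the norm of $L^k(0,1)$, and set $\|v\|_h^2=h\sum_{n=1}^N|v(t_n)|^2$. The distance from $\theta$ to the nearest integer is $\langle\theta\rangle$. Positive constants $c,C$ may change between lines and do not depend on $N$ or the controls.

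### 2.3 Description of the decomposition algorithm

The first step computes a global relaxed minimizer $y^*$ with state $x^*$. For a control perturbation $\delta$, let $x_{\rm L}$ solve the dynamics linearized at $(x^*,y^*)$ with $x_{\rm L}(0)=0$. Set $L\delta=F_1'(x^*)x_{\rm L}$. After elimination of the states, the GN-MIQP minimizes

$$J_{\rm GN}(y)=J_{\rm NLP}(y^*)+J_{\rm NLP}'(y^*)\delta+\tfrac12\|L\delta\|_h^2,\qquad\delta=y-y^*,\tag{2}$$

over binary controls. The second step selects a minimizer $y^{**}$, and the third step simulates it. We study

$$E_N=J_{\rm NLP}(y^{**})-J_{\rm NLP}(y^\circ).$$

The *order* is the supremum of all $\beta$ with $E_N=O(h^\beta)$. All results hold for every selection of $y^{**}$.

## 3 Upper bounds under grid refinement

### 3.1 Preliminaries

We use two cases of the Gagliardo-Nirenberg inequality (Nirenberg, 1959). For integers $k\ge1$,

$$\|Iv\|_{2k}\le C\|I^kv\|_2^{1/k}\|v\|_\infty^{1-1/k},\qquad \|I^{k-1}v\|_2^k\le C\|v\|_2\|I^kv\|_2^{k-1}.\tag{3}$$

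The usual lower-order term on a bounded interval has been absorbed using $\|I^kv\|_2\le\|v\|_2$.

If $V$ is continuous and affine on each grid interval, with $V(0)=0$, equivalence of norms on each interval gives

$$c\|V\|_k^k\le h\sum_{n=1}^N|V(t_n)|^k\le C\|V\|_k^k.\tag{4}$$

The next estimate uses the classical transformation of Goh (1966).

**Lemma 1.** Let $y$ be a relaxed control and $V=I(y-y^*)$. Then, for all $t$,

$$|x-x^*|+|x_{\rm L}|\le C(|V(t)|+\|V\|_2),\qquad |x-x^*-x_{\rm L}|\le C(|V(t)|^2+\|V\|_2^2).$$

*Proof.* Let $\Psi(v,\cdot)$ be the time-one flow of $\sum_iv_ig_i$. Commutativity gives $\partial\Psi/\partial v_i=g_i\circ\Psi$. The substitution $x=\Psi(V,\chi)$ therefore yields

$$\dot\chi=\Psi_\chi(V,\chi)^{-1}\,(f+Gy^*(t))\big(\Psi(V,\chi)\big),\qquad\chi(0)=x_0.$$

All arguments stay in a fixed compact set. There, the derivatives of the right-hand side in $(V,\chi)$ up to order two are bounded uniformly in $t$ and $N$.

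Let $\chi_{\rm L}$ solve this equation linearized at $(0,x^*)$. Gronwall's lemma gives $\|\chi-x^*\|_\infty\le C\|V\|_2$. Together with Taylor's formula, it then gives $\|\chi-x^*-\chi_{\rm L}\|_\infty\le C\|V\|_2^2$. Since $x_{\rm L}=G(x^*)V+\chi_{\rm L}$, expanding $\Psi$ proves both claims. □

### 3.2 Dependence on the relative degree

**Definition 1.** The problem has *index at most $r$* if $\|I^r\delta\|_2\le C\|L\delta\|_2$ for all $\delta\in L^2$, with $C$ independent of $N$.

For example, this holds for a fixed time-invariant linearization whose transfer matrix has a rational left inverse $K(s)$ with $s^{-r}K(s)$ proper.

**Theorem 1.** Suppose that a problem from Section 2.1 has index at most $r$. Then

$$\|I(y^{**}-y^*)\|_{2r}\le Ch^{1/r},\qquad E_N\le Ch^{2/r}.$$

If also $F_2=0$, $J_{\rm NLP}(y^*)=0$, and $r\ge2$, then $E_N\le Ch^{4/r}$.

*Proof.* Define the sum-up rounding $\hat y$ componentwise by

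$$\sum_{k<n}\hat y_k=\Big\lfloor\sum_{k<n}y_k^*+\tfrac12\Big\rfloor.$$

Each component of $I(\hat y-y^*)$ is bounded by $h/2$. Only fractional entries of $y^*$ are changed, and the corresponding partial derivatives of $J_{\rm NLP}$ vanish. Lemma 1 thus gives $J_{\rm GN}(\hat y)\le J_{\rm NLP}(y^*)+Ch^2$.

Let $\delta=y^{**}-y^*$ and $V=I\delta$. The linear term in (2) is nonnegative by optimality of $y^*$. Hence

$$0\le J'_{\rm NLP}(y^*)\delta\le Ch^2,\qquad\|L\delta\|_h\le Ch.$$

The function $L\delta$ is Lipschitz uniformly in $N$, so $\|L\delta\|_2\le Ch$. Definition 1 and (3) give $\|V\|_{2r}\le Ch^{1/r}$. By Lemma 1 and (4),

$$E_N\le J_{\rm NLP}(y^{**})-J_{\rm NLP}(y^*)\le J'_{\rm NLP}(y^*)\delta+C\|V\|_2^2\le Ch^{2/r}.$$

In the zero-residual case, $F_1(x(t_n))=(L\delta)(t_n)+O(|V(t_n)|^2+\|V\|_2^2)$. Therefore $E_N\le C(h^2+\|V\|_4^4)\le Ch^{4/r}$. □

## 4 Mixed-integer control of a chain of integrators

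### 4.1 Setup

Fix integers $r>\kappa\ge1$ and a number $\alpha\in(0,1)$. The problem ${\rm P}(r,\kappa,\alpha)$ has the inputs $y=(a,b)$, zero initial state, and the dynamics

$$\dot w=\alpha-a,\qquad\dot z_1=u:=2b-1,\qquad\dot z_{j+1}=z_j\quad(1\le j<r).$$

Its objective is

$$J_{\rm NLP}(y)=\tfrac12\|w+z_r\|_h^2+\tfrac12\|z_r\|_h^2+\tfrac12\|z_1^\kappa\|_h^2.\tag{5}$$

For $\kappa=1$, we take $F_1=(w+z_r,z_r)$ and $F_2=z_1^2/2$. For $\kappa\ge2$, we take the pure least squares form $F_1=(w+z_r,z_r,z_1^\kappa)$ and $F_2=0$.

The objective is convex and vanishes at $y^*=(\alpha,1/2)$. In both cases,

$$J_{\rm GN}(y)=\tfrac12\|w+z_r\|_h^2+\tfrac12\|z_r\|_h^2.\tag{6}$$

If (6) vanishes, then $w$ and $z_r$ vanish at all grid points, and induction over the intervals gives $y=y^*$. Thus $y^*$ is the unique relaxed solution and $J_{\rm GN}$ is strictly convex. The index is at most $r$, because $I^r\delta=(-I^{r-1}w,z_r/2)$.

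Every CIA solution minimizes the maximum norm of $I(y-y^*)$. By comparison with $\hat y$, it satisfies $|w|\le h/2$ and $|z_j|\le h$ for all $j$. Consequently,

$$0\le J_{\rm GN}(y^{**})\le J_{\rm NLP}(y^\circ)\le J_{\rm NLP}(y_{\rm CIA})\le Ch^2.\tag{7}$$

The mechanism behind the lower bounds is as follows. If $\alpha$ is close to a fraction, the unavoidable rounding error $w$ contains a slow oscillation. The MIQP cancels part of it by moving $z_r$. This requires a much larger movement of $z_1$, whose cost is absent from (6).

### 4.2 Reduction to the size of $z_1$

From here on, constants depend only on $r$ and $\kappa$. In estimates that contain an exponent $\nu$, they may also depend on $\alpha$ and $\nu$.

For a binary control, set

$$Z=\|z_r\|_h/h,\qquad Y=\|z_r\|_2/h,\qquad D=\|z_{r-1}\|_2\le1.$$

Comparing $z_r$ on each interval with its value at the right endpoint, and applying (3), we obtain

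$$Y\le Z+D,\qquad\|z_1\|_{2r}\le C(hY)^{1/r},\qquad D^{r-1}\le C\|z_1\|_2(hY)^{r-2}.\tag{8}$$

By (4) and (7), every binary control satisfies

$$J_{\rm NLP}(y)-J_{\rm NLP}(y^\circ)\ge c\|z_1\|_2^{2\kappa}-Ch^2.\tag{9}$$

For $y^{**}$, (7) also gives $Z\le C$, and hence

$$E_N\le C\big(h^2+\|z_1\|_{2r}^{2\kappa}\big)\le Ch^{2\kappa/r}.\tag{10}$$

Finally, we express the MIQP in grid units. Let

$$\zeta_n=z_r(t_n)/h,\qquad M_n=\sum_{k<n}a_k,\qquad s_n=n\alpha-\lfloor n\alpha+\tfrac12\rfloor.$$

The MIQP maximizes the *gain*

$$\Gamma(y):=\frac1N\sum_{n=1}^Ns_n^2-\frac{2J_{\rm GN}(y)}{h^2}=\frac1N\sum_{n=1}^N\Big(s_n^2-(n\alpha-M_n+\zeta_n)^2-\zeta_n^2\Big).\tag{11}$$

## 5 Approximation properties of the MIQP

We first construct a binary control with a large gain. We then show that every control with a large gain has a large value of $D$. This avoids any need to identify the MIQP solution.

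### 5.1 A result from sigma-delta quantization

Let $\nabla v_k=v_k-v_{k-1}$, with sequences extended by zero to negative indices. We include the short proof of the following known result.

**Lemma 2** (Daubechies and DeVore, 2003; Güntürk, 2003). If $|v_k|\le1/2$ for all $k\ge0$, there are $u_k\in\{-1,1\}$ and $|\rho_k|\le C$ such that $u=v+\nabla^r\rho$.

*Proof.* For an integer $\Lambda\ge2$ and $1\le j\le r$, let $n_j=\Lambda^j$ and $d_j=\prod_{i\ne j}n_i/(n_i-n_j)$. As $\Lambda\to\infty$, we have $d_1\to1$ and $d_j\to0$ for $j>1$. Fix $\Lambda$ with $\sum_j|d_j|\le3/2$.

Lagrange interpolation gives $\sum_jd_jP(n_j)=P(0)$ for polynomials of degree less than $r$. Hence $1-\sum_jd_jX^{n_j}$ is divisible by $(1-X)^r$.

Recursively, let $u_k$ be the sign of $v_k+\sum_jd_je_{k-n_j}$, with ${\rm sign}\,0=1$, and set $e_k=v_k+\sum_jd_je_{k-n_j}-u_k$. Induction gives $|e_k|\le1$. By the divisibility, $u-v=\nabla^r\rho$, where $\rho$ is a fixed finite linear combination of delays of $e$. □

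### 5.2 A binary control with a large gain

**Lemma 3.** We always have $\max\Gamma\ge-Ch^{r-1}$. Moreover, there are $c_0,\epsilon_0>0$ with the following property. Let $p/q$ be in lowest terms and $\eta=|q\alpha-p|$. If

$$\eta\le\min\{1/q,\epsilon_0\},\qquad h\le\epsilon_0\eta,\qquad\eta^r/q\le h^{r-1}\le\epsilon_0/q^2,\tag{12}$$

then $\max\Gamma\ge c_0/q^2$.

*Proof.* Choose $a$ by sum-up rounding. Then (11) becomes

$$\Gamma=-\frac2N\sum_{n=1}^N(s_n\zeta_n+\zeta_n^2).\tag{13}$$

*Step 1: attainable sequences $\zeta$.* Extend $u$ and $z_r$ by zero to negative times. Since $z_r^{(r)}=u$,

$$\nabla^r\zeta_n=h^{r-1}\int_{[0,1]^r}u\big(t_n-h(\tau_1+\dots+\tau_r)\big)\,d\tau=h^{r-1}\sum_{j=1}^r\beta_ju_{n-j},$$

where the $\beta_j$ are nonnegative and sum to one.

Let $\omega$ vanish at negative indices and satisfy $|\nabla^r\omega|\le h^{r-1}/2$. Apply Lemma 2 with $v=h^{1-r}\nabla^r\omega$. The operator $\nabla^r$ is injective on sequences that vanish at negative indices. The resulting binary input $b$ therefore gives

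$$\zeta=\beta*\omega+h^{r-1}\beta*\rho=\beta*\omega+O(h^{r-1}),\tag{14}$$

where $*$ denotes convolution. The choice $\omega=0$ proves the first claim. Now assume (12).

*Step 2: the slow oscillation.* Let $S_n=s_n+\dots+s_{n+q-1}$. We first show $|S_n|\le3$, a bound of Denjoy-Koksma type. With $\{\cdot\}$ the fractional part, Hermite's identity reads

$$\sum_{j=0}^{q-1}\{\theta+jp/q\}=\{q\theta\}+(q-1)/2.$$

Since $|j\alpha-jp/q|\le\eta$ for $0\le j<q$, monotonicity of the floor function gives

$$\{\theta+\eta+jp/q\}-2\eta\le\{\theta+j\alpha\}\le\{\theta-\eta+jp/q\}+2\eta.$$

Summing with $\theta=n\alpha+1/2$ yields $|S_n|\le1/2+2q\eta\le3$.

Put $\vartheta=q\alpha-p$. Then

$$S_{n+1}-S_n=s_{n+q}-s_n=\vartheta-\iota_n,\qquad\iota_n\in\{0,{\rm sign}\,\vartheta\}.$$

Call $n$ a *jump* if $\iota_n\ne0$. Summation shows that $\{0,\dots,N-1\}$ contains at most $N\eta+6$ jumps. It also gives $S_n\equiv S_0+n\vartheta\pmod1$.

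The set of real $t\in[1,N-q]$ with $S_0+t\vartheta\in[1/4,3/4]+\mathbb Z$ contains at least $N\eta-4$ disjoint closed intervals of length $1/(2\eta)$. Each contains three disjoint blocks of $\ell=\lfloor1/(6\eta)\rfloor$ consecutive integers. For small $\epsilon_0$, at least

$$3(N\eta-4)-(N\eta+6)\ge N\eta$$

of these blocks contain no jump. Call them *good*. On a good block, $|S_n|\ge1/4$, and consecutive values differ by $\eta$. Thus $S_n$ has constant sign there.

*Step 3: partial cancellation.* Fix a smooth $\psi:\mathbb R\to[0,1]$ that is supported in $[0,1/2]$ and equals one on $[1/8,3/8]$. On a good block starting at $n_0$, set

$$\xi_n=-A\,{\rm sign}(S_{n_0})\,\psi\big((n-n_0)/\ell\big),\qquad A=c_1/q.$$

Set $\xi_n=0$ elsewhere, and let $\omega_n=q^{-1}\sum_{j=0}^{q-1}\xi_{n-j}$. For small $\epsilon_0$, we have $\ell\ge\max\{1/(12\eta),2r+8\}$. Hence $|\nabla^r\omega|\le Cc_1\eta^r/q$. We fix $c_1\le1/8$ with $Cc_1\le1/2$, so that Step 1 applies by (12).

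The sequence $\tilde\xi=\beta*\xi$ is supported in the good blocks, is bounded by $A$, and has sign opposite to $S$. Moreover,

$$\sum_n|\tilde\xi_n|=\sum_n|\xi_n|\ge N\eta\cdot A\ell/8\ge AN/96.$$

The sequence $\bar\zeta=\beta*\omega$ is the moving average of $\tilde\xi$ over $q$ indices and is supported in $[1,N]$. Therefore

$$\sum_ns_n\bar\zeta_n=\frac1q\sum_nS_n\tilde\xi_n\le-\frac1{4q}\sum_n|\tilde\xi_n|,\qquad\sum_n\bar\zeta_n^2\le A\sum_n|\tilde\xi_n|\le\frac1{8q}\sum_n|\tilde\xi_n|.$$

Equations (13) and (14) give $\Gamma\ge c_1/(384q^2)-Ch^{r-1}$. The last inequality in (12) completes the proof for small $\epsilon_0$. □

### 5.3 Limits on the gain

The *irrationality exponent* $\mu$ of an irrational $\alpha$ is the supremum of all $\nu$ for which $|\alpha-p/q|<q^{-\nu}$ has infinitely many solutions. It lies in $[2,\infty]$.

**Lemma 4.** The following estimates hold for every binary control.

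(a) If $\alpha$ is irrational and $\mu<\nu<\infty$, then $\Gamma+Z^2\le CD^{2/\nu}$.

(b) Let $p/q$ be in lowest terms, with $0<\eta=|q\alpha-p|\le1/4$ and $q^2\eta\log(1/\eta)\le1$. Then $\Gamma+Z^2\le C\big(D/(q\eta)+\eta\big)$.

*Proof.* Since $M_n$ is an integer, (11) implies

$$\Gamma+Z^2\le\frac1N\sum_{n=1}^N\big(\langle n\alpha\rangle^2-\langle n\alpha+\zeta_n\rangle^2\big).$$

Insert the Fourier series $\langle\theta\rangle^2=\frac1{12}+\sum_{k\ge1}(-1)^k(\pi k)^{-2}\cos(2\pi k\theta)$. With ${\rm e}(\theta)=\exp(2\pi{\rm i}\theta)$, the right-hand side is at most $\sum_k(\pi k)^{-2}|T_k|$, where

$$T_k=\frac1N\sum_{n=1}^N{\rm e}(kn\alpha)\big({\rm e}(k\zeta_n)-1\big)=\frac1N\sum_{j=1}^N\big({\rm e}(k\zeta_j)-{\rm e}(k\zeta_{j-1})\big)\sum_{n=j}^N{\rm e}(kn\alpha).$$

The second form uses $\zeta_0=0$. Its inner sum has modulus at most $1/(2\langle k\alpha\rangle)$, and

$$\frac1N\sum_{j=1}^N|\zeta_j-\zeta_{j-1}|\le\|z_{r-1}\|_1\le D.$$

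Thus $|T_k|\le\min\{2,\pi kD/\langle k\alpha\rangle\}$, and

$$\Gamma+Z^2\le\sum_{k\ge1}\frac1{k^2}\min\Big\{1,\frac{kD}{\langle k\alpha\rangle}\Big\}.\tag{15}$$

Here a quotient with zero denominator is read as $+\infty$.

(a) Put $\sigma=2/\nu<1$ and use $\min\{1,x\}\le x^\sigma$. Write the fraction with denominator $k$ nearest to $\alpha$ in lowest terms as $p/q$, so that $k=jq$. Summation over $j$ bounds (15) by

$$2D^\sigma\sum q^{-2}|\alpha-p/q|^{-\sigma},$$

where the sum runs over reduced fractions with $|\alpha-p/q|\le1/(2q)$. It remains to show that this sum converges.

Choose $\nu'\in(\mu,\nu)$. At most $Q$ of the fractions have $Q\le q<2Q$, and their mutual distances are at least $1/(4Q^2)$. On either side of $\alpha$, the closest has distance at least $cQ^{-\nu'}$ from $\alpha$. The $(j+1)$-th closest has distance at least $j/(4Q^2)$. Their total contribution is at most

$$C\Big(Q^{\nu'\sigma-2}+Q^{2\sigma-2}\sum_{j\le Q}j^{-\sigma}\Big)\le C\big(Q^{\nu'\sigma-2}+Q^{\sigma-1}\big).$$

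Both exponents are negative, so the sum over $Q=1,2,4,\dots$ is finite.

(b) The terms of (15) with $k>1/(2\eta)$ sum to at most $C\eta$. For the remaining terms, $|k\alpha-kp/q|\le1/(2q)$.

If $q\nmid k$, then $\langle k\alpha\rangle\ge1/(2q)$. These terms sum to at most $CqD\log(1/\eta)\le CD/(q\eta)$. If $k=jq$, then $\langle k\alpha\rangle=j\eta$. These terms sum to at most $\sum_j(jq)^{-2}qD/\eta\le2D/(q\eta)$. □

## 6 Implications for the decomposition algorithm

### 6.1 The worst case on each grid

Lemmas 3 and 4(b) together force a large value of $z_1$ whenever $\alpha$ is very close to a fraction.

**Corollary 1.** There is $\epsilon_1>0$ with the following property. Let $p/q$ be in lowest terms and $0<\eta=|q\alpha-p|\le1/4$. Suppose that

$$q^2\eta\log(1/\eta)\le\epsilon_1,\qquad\eta^r/q\le h^{r-1}\le2\eta^r/q.\tag{16}$$

Then $\max\Gamma\ge c_0/q^2$, and every binary control with $\Gamma\ge c_0/(2q^2)$ satisfies $\|z_1\|_2\ge c(h/q)^{1/r}$.

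*Proof.* Take $\epsilon_1\le1$. From (16) we obtain $q^2\eta\le\epsilon_1$, $(h/\eta)^{r-1}\le2\eta$, and $q^2h^{r-1}\le2\eta$. Hence (12) holds for small $\epsilon_1$, which gives the first claim.

For the second, put $\lambda=qD/\eta$. For small $\epsilon_1$, the term $C\eta$ in Lemma 4(b) is at most $c_0/(4q^2)$. Thus

$$c_0/(4q^2)+Z^2\le C\lambda/q^2.$$

It follows that $\lambda\ge c$ and $Y\le Z+D\le C\lambda/q$. By (8) and (16),

$$\|z_1\|_2\ge c\,\frac{(\lambda\eta/q)^{r-1}}{(h\lambda/q)^{r-2}}\ge c\,\frac{\eta^{r-1}}{qh^{r-2}}\ge c\,(h/q)^{1/r}.\qquad\square$$

**Theorem 2.** Let $r>\kappa\ge1$. For all sufficiently large $N$, the problems ${\rm P}(r,\kappa,\alpha)$ satisfy

$$c\,h^{2\kappa/r}\le\sup_{0<\alpha<1}E_N\le C\,h^{2\kappa/r}.$$

More precisely, there is $\tau>0$, independent of $N$, such that for $\alpha=(1+h^{1-1/r})/2$, every binary $y$ with $J_{\rm GN}(y)\le(1+\tau)J_{\rm GN}(y^{**})$ satisfies

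$$J_{\rm NLP}(y)-J_{\rm NLP}(y^\circ)\ge c\,h^{2\kappa/r}.$$

*Proof.* The upper bound is (10). For the lower bound, take $p/q=1/2$. Then $\eta^r=h^{r-1}$, so (16) holds for large $N$ and $\Gamma(y^{**})\ge c_0/4$.

By (11) and $|s_n|\le1/2$, we have $2h^{-2}J_{\rm GN}(y^{**})\le1/4$. With $\tau=c_0/2$, this gives

$$\Gamma(y)\ge\Gamma(y^{**})-\tau/4\ge c_0/8.$$

Corollary 1 yields $\|z_1\|_2\ge ch^{1/r}$. Since $\kappa<r$, the claim follows from (9). □

### 6.2 The exact order for a fixed problem

We now keep $\alpha$ fixed while refining the grid. We use the following standard facts (Bugeaud, 2004). The continued fraction convergents $p_i/q_i$ of an irrational $\alpha$ are in lowest terms, and $\eta_i=|q_i\alpha-p_i|$ satisfies

$$\eta_i<1/q_{i+1},\qquad\limsup_{i\to\infty}\frac{\log(1/\eta_i)}{\log q_i}=\mu-1.\tag{17}$$

Every value $\mu\in[2,\infty]$ occurs. Almost every $\alpha$ has $\mu=2$, as does every algebraic irrational. Define the decreasing function

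$$\gamma(\mu)=\frac{\mu}{r(\mu-1)+1},\qquad\gamma(\infty)=\frac1r.$$

**Theorem 3.** Let $r>\kappa\ge1$, and let $\alpha\in(0,1)$ be irrational with exponent $\mu$. Suppose that $\kappa\gamma(\mu)<1$, which holds whenever $r\ge2\kappa$ or $\mu=\infty$. Then the order of the GN decomposition on ${\rm P}(r,\kappa,\alpha)$ is exactly $2\kappa\gamma(\mu)$. If moreover $\mu=2$, then

$$E_N=h^{4\kappa/(r+1)+o(1)}$$

as $N\to\infty$ through all integers.

*Proof.* All states in this proof belong to $y^{**}$. Whenever a convergent $p/q$ is selected, its *associated grid* is

$$N=\big\lfloor(q/\eta^r)^{1/(r-1)}\big\rfloor.$$

For large $q$, this grid satisfies $\eta^r/q\le h^{r-1}\le2\eta^r/q$. Since $\eta<1/q$, it also satisfies (12).

*The case $\mu=\infty$.* Select convergents with $\log(1/\eta)/\log q\to\infty$. On their associated grids, (16) eventually holds and $q=h^{-o(1)}$. Corollary 1 and (9) give $E_N\ge h^{2\kappa/r+o(1)}$ along these grids. Together with (10), this proves the claim.

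*Upper error bound for $\mu<\infty$.* Let $\nu>\mu$. Lemmas 3 and 4(a) give $Z^2\le C(D^{2/\nu}+h^{r-1})$. Since $D\le1$, it follows that

$$Y\le C\big(D^{1/\nu}+h^{(r-1)/2}\big).$$

The last two inequalities in (8) imply $D^r\le C(hY)^{r-1}$. Hence either $Y\le Ch^{(r-1)/2}$ or $Y^{r\nu}\le C(hY)^{r-1}$. As $r(\nu-1)+1\ge2$, both cases give

$$Y\le Ch^{(r-1)/(r(\nu-1)+1)}.$$

By (8), $\|z_1\|_{2r}\le Ch^{\gamma(\nu)}$, and (10) yields $E_N\le Ch^{2\kappa\gamma(\nu)}$. Letting $\nu\downarrow\mu$ shows that the order is at least $2\kappa\gamma(\mu)$.

*Lower error bound for $\mu<\infty$.* By (17), we can select convergents with $\eta=q^{1-\mu+o(1)}$. On their associated grids,

$$q=h^{-(r-1)/(r(\mu-1)+1)+o(1)}.\tag{18}$$

Lemmas 3 and 4(a) now give $c_0/q^2+Z^2\le CD^{2/\nu}$. Therefore $D^{1/\nu}\ge c/q$ and $Y\le CD^{1/\nu}$. The last inequality in (8) yields

$$\|z_1\|_2\ge c\,h^{2-r}\big(D^{1/\nu}\big)^{\nu(r-1)-r+2}\ge c\,h^{2-r}q^{-(\nu(r-1)-r+2)}.$$

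Insert (18) and let $\nu\downarrow\mu$. The exponent of $h$ tends to

$$2-r+\frac{(r-1)\big(\mu(r-1)-r+2\big)}{r(\mu-1)+1}=\gamma(\mu).$$

Since $2\kappa\gamma(\mu)<2$, inequality (9) gives $E_N\ge h^{2\kappa\gamma(\mu)+o(1)}$ along these grids. This determines the order.

*All grids for $\mu=2$.* By (17), $\eta_i=q_i^{-1+o(1)}$ and $q_i=q_{i-1}^{1+o(1)}$. Given a large $N$, choose the first $i$ with $\eta_i^r/q_i\le h^{r-1}$. Comparison with the index $i-1$ gives $h^{r-1}=q_i^{-(r+1)+o(1)}$. Thus (18) holds, and so does (12) for large $N$. The preceding lower bound therefore applies to all large $N$. □

Taking $\mu=\infty$ and $\kappa\in\{1,2\}$ shows that the exponents in Theorem 1 are optimal for $r\ge2$ and $r\ge3$, respectively. This holds even if the constant may depend on the individual problem. Table 1 summarizes the results.

**Table 1.** Order of convergence on ${\rm P}(r,\kappa,\alpha)$.

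| | $\kappa=1$, $r\ge2$ | $\kappa=2$ (exact Hessian), $r\ge4$ |
|---|---|---|
| GN, worst $\alpha$ | $2/r$ | $4/r$ |
| GN, almost every $\alpha$, e.g. $1/\sqrt2$ | $4/(r+1)$ | $8/(r+1)$ |
| CIA, every $\alpha$ | $\ge2$ | $\ge2$ |

### 6.3 On the choice of the norm and the Hessian approximation

The examples do not contradict (1). By (5) and (6), $|J_{\rm NLP}(y)-J_{\rm GN}(y)|\le C\|I(y-y^*)\|_\infty^2$ on every grid, so the model error is quadratic in the CIA norm. However, the minimizer of the model need not lie within $O(h)$ of $y^*$. Changing the norm cannot help. Since $E_N\ne O(h^2)$, no norm makes both distances in (1) of size $O(h)$ while keeping $C_1$ bounded.

More accurate derivatives do not help either. For $\kappa\ge2$, the residual and the multipliers vanish at $y^*$, so the GN Hessian is the exact Hessian of the Lagrangian. In fact, (6) is the Taylor polynomial of (5) at $y^*$ of every degree from $2$ to $2\kappa-1$. Given $d\ge2$, choose $\kappa$ with $2\kappa>d$ and then take $r$ large. Theorem 3 shows that exact minimization of the degree-$d$ Taylor model has arbitrarily small order on convex problems, already for $\alpha=1/\sqrt2$.

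An inexact Hessian can perform better on these examples. Add $\epsilon\|z_1\|_h^2$ to (6), with $\epsilon>0$ independent of $h$. Comparison with sum-up rounding shows that the modified MIQP has optimal value $O(h^2)$. Its minimizers therefore satisfy $\|z_1\|_h=O(h)$ and have objective error $O(h^2)$.

## 7 Conclusion and future work

For the problem class of Section 2.1 with index at most $r\ge2$, the best possible guarantee for the GN decomposition is order $2/r$. For zero residuals and $r\ge3$, it is $4/r$. The loss occurs on convex problems with linear dynamics, where the exact order depends on how well the relaxed control can be approximated by fractions.

We have not determined the exact order of ${\rm P}(r,\kappa,\alpha)$ for rational $\alpha$, nor the worst case for a single binary input. The lower bounds apply to any problem class that contains our examples. Matching upper bounds for noncommuting inputs, path constraints, or dwell times would require additional arguments.

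## References

Y. Bugeaud. *Approximation by Algebraic Numbers*. Cambridge University Press, 2004.

A. Bürger, C. Zeile, A. Altmann-Dieses, S. Sager, and M. Diehl. A Gauss-Newton-based decomposition algorithm for nonlinear mixed-integer optimal control problems. *Automatica*, 152:110967, 2023.

I. Daubechies and R. DeVore. Approximating a bandlimited function using very coarsely quantized data: a family of stable sigma-delta modulators of arbitrary order. *Annals of Mathematics*, 158(2):679–710, 2003.

A. Ghezzi, W. Van Roy, S. Sager, and M. Diehl. A sequential Benders-based mixed-integer quadratic programming algorithm and its implementation in the CAMINO toolbox. arXiv:2404.11786, 2024.

B. S. Goh. Necessary conditions for singular extremals involving multiple control variables. *SIAM Journal on Control*, 4(4):716–731, 1966.

R. M. Gray. Spectral analysis of quantization noise in a single-loop sigma-delta modulator with dc input. *IEEE Transactions on Communications*, 37(6):588–599, 1989.

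C. S. Güntürk. One-bit sigma-delta quantization with exponential accuracy. *Communications on Pure and Applied Mathematics*, 56(11):1608–1630, 2003.

C. S. Güntürk, J. C. Lagarias, and V. A. Vaishampayan. On the robustness of single-loop sigma-delta modulation. *IEEE Transactions on Information Theory*, 47(5):1735–1744, 2001.

C. S. Güntürk and N. T. Thao. Refined error analysis in second-order ΣΔ modulation with constant inputs. *IEEE Transactions on Information Theory*, 50(5):839–860, 2004.

L. Nirenberg. On elliptic partial differential equations. *Annali della Scuola Normale Superiore di Pisa*, 13(2):115–162, 1959.

A. Nurkanović. Real-time nonlinear mixed-integer model predictive control with horizon-tail relaxations. arXiv:2611.09187, 2026.

S. Sager, M. Jung, and C. Kirches. Combinatorial integral approximation. *Mathematical Methods of Operations Research*, 73(3):363–380, 2011.

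S. Sager, H. G. Bock, and M. Diehl. The integer approximation error in mixed-integer optimal control. *Mathematical Programming*, 133:1–23, 2012.

H. J. Sussmann and P. V. Kokotović. The peaking phenomenon and the global stabilization of nonlinear systems. *IEEE Transactions on Automatic Control*, 36(4):424–440, 1991.
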